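# Testable scales in factorial survival designs: why the CASANOVA has to be additive

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CASANOVA formulates main effects and interactions in factorial survival designs on the additive hazard scale. We ask which other scales could be used if a test must hold its level without smoothness bounds on the hazards. The answer is the same for every hypothesis that is more than a list of equalities between groups. If effects may vary in time, only the additive scale is testable. If effects are constant and only the baseline is unspecified, the additive and the (shifted) logarithmic scales are testable, and no others. On all remaining scales there is an exponential alternative against which no level-$\alpha$ test has power above $\alpha$, at any sample size. For interaction in a Cox model with time-varying coefficients, this is true of every alternative. Finally, we determine the cost of leaving the additive scale for $s$-Hölder hazards. With $n$ observations and $m$ polynomial weights, the minimax separation rate $m^{1/4}n^{-1/2}$ acquires the additional term $(m^{1/4}/n)^{4s/(4s+1)}$.

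## 1 Introduction

Berrington de González and Cox (2007) discuss data on asbestos, smoking and lung cancer that can be read either as additive or as showing a sub-multiplicative interaction. They note that "biological or other information to support one scale over the other is rarely available". Survival analysis offers the same choice. Hazards are combined multiplicatively by Cox (1972), additively by Aalen (1980) and Lin and Ying (1994), and through intermediate links by Aranda-Ordaz (1983) and Zeng, Yin and Ibrahim (2005). When survival curves may cross, the effects must also be allowed to vary in time, as in Zucker and Karr (1990).

For general factorial designs, Ditzhaus, Janssen and Pauly (2020) chose the additive scale. Their CASANOVA tests contrasts of cumulative hazards by combining weighted Nelson–Aalen integrals, and it needs no smoothing. Ditzhaus, Fernández and Rivera (2022) developed kernel tests for the same hypotheses. In the $k$-sample problem the choice of scale is immaterial, since equal hazards are equal on every scale. In a factorial design it changes the hypothesis.

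The aim of this paper is to decide whether there could be a CASANOVA on any other scale. We obtain

- (a) a characterization of the additive scale as the only testable one under time-varying effects;
- (b) a characterization of the additive and the shifted logarithmic scales as the only testable ones under constant effects;
- (c) the fact that a valid test of "no interaction" in a two-way layout, however this is defined, is also a valid test of the CASANOVA hypothesis;
- (d) matching upper and lower bounds for the cost of a non-additive scale under Hölder smoothness.

Our starting point, Theorem 1, belongs to a classical line of work that describes untestability through convex hulls and weak closures (Kraft, 1955; Le Cam and Schwartz, 1960). See Ermakov (2014), who also treats Poisson processes, and Larsson, Ruf and Ramdas (2026). Its proof uses rapid switching, as in relaxed control (Warga, 1972). The closest impossibility results concern conditional independence (Shah and Peters, 2020) and its counting process version (Christgau, Petersen and Hansen, 2023). The new step is to determine which scales survive in an arbitrary factorial design. It leads to a relative of the classical characterization of translation-equivariant quasi-arithmetic means (Aczél, 1966).

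For (d), the threshold $s=1/4$ is known from the estimation of integral functionals (Birgé and Massart, 1995), and cubic corrections go back to Kerkyacharian and Picard (1996) and Tchetgen, Li, Robins and van der Vaart (2008). Our lower bound uses mixtures in the manner of Ingster and Suslina (2003) and Robins, Tchetgen Tchetgen, Li and van der Vaart (2009). Related rates appear in Neykov, Balakrishnan and Wasserman (2021) and Kennedy, Balakrishnan, Robins and Wasserman (2024). These works do not cover censored factorial hypotheses on a general scale.

Section 2 introduces the model. Section 3 contains (a)–(c), and Section 4 contains (d). Section 5 illustrates the results for a $2\times2$ trial with bounded hazard ratios. The proofs of the theorems are in the appendix.

## 2 The set-up

We consider mutually independent survival times $T_{ji}$ and censoring times $C_{ji}\sim G_j$ $(j=1,\dots,k;\ i=1,\dots,n_j)$. Follow-up ends at time $1$. On $[0,1]$, the time $T_{ji}$ has a positive, integrable hazard rate $\lambda_j$ with cumulative hazard $A_j$. We observe $X_{ji}=\min(T_{ji},C_{ji},1)$ and $\delta_{ji}=I\{X_{ji}=T_{ji}\}$. As usual, $N_j$ counts the events in group $j$, $Y_j$ is the number at risk, and $\widehat A_j$ is the Nelson–Aalen estimator. Symbols without a group index denote vectors, and functions act on vectors componentwise. We put $n=\sum_jn_j$ and assume $n_j\ge\kappa n$ for some $\kappa>0$.

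A set $\mathcal C\subset(0,\infty)^k$ defines the hypothesis
$$\mathcal H(\mathcal C):\quad \lambda(t)\in\mathcal C\ \text{ for almost all }t\in[0,1].$$
Fix $\alpha\in(0,1)$. A possibly randomized test $\psi$ has *level* $\alpha$ if $E_{\lambda,G}\psi\le\alpha$ for all null $\lambda$ and all $G$. A sequence of tests is *consistent* against $\lambda$ if its power tends to one whenever $P(C_{j1}\ge1)>0$ for all $j$.

We call a hypothesis *testable* if some sequence of level-$\alpha$ tests is consistent against every alternative. At the other extreme, an alternative is *invisible* if every level-$\alpha$ test has power at most $\alpha$ against it, for all sample sizes and all $G$. A constant $\lambda$ is called *exponential*.

Let $\mathbf H\ne0$ be a contrast matrix, so that $\mathbf H\mathbf 1=0$. Write $\mathcal L=\ker\mathbf H$, and let $\mathbf T$ be the orthogonal projection onto $\mathcal L^\perp$. A scale is given by a link function.

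**Assumption 1.** The link $g:(0,\infty)\to\mathbb R$ is four times continuously differentiable with $g'>0$.

We denote the range of $g$ by $J$ and its inverse by $\phi$. The factorial hypothesis on the scale $g$ is $\mathcal H(\mathcal C_g)$, where
$$\mathcal C_g=\{x\in(0,\infty)^k:\ \mathbf Hg(x)=0\}.$$
For $g(x)=x$ this is the CASANOVA hypothesis $\mathbf HA=0$. For $g=\log$ it is a hypothesis in a Cox model with time-varying coefficients.

Call two groups $j,l$ *tied* if $x_j=x_l$ for all $x\in\mathcal L$. We say that $\mathbf H$ is of *one-way type* if $\mathcal L$ consists of all vectors that agree on tied groups. In that case $\mathcal C_g$ does not depend on $g$.

Consider a $b\times c$ layout with $b,c\ge2$. Let $\mathbf J_c$ be the $c\times c$ matrix of ones and $\mathbf P_c=\mathbf I_c-\mathbf J_c/c$. The hypotheses of no main effect and of no interaction are given by
$$\mathbf H_B=\mathbf P_b\otimes(\mathbf J_c/c),\qquad \mathbf H_{BC}=\mathbf P_b\otimes\mathbf P_c .$$
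Neither ties any two groups, so neither is of one-way type.

## 3 Testable hypotheses

### 3.1 The closure of a hypothesis

Let $\bar{\mathcal C}$ be the closure, within $(0,\infty)^k$, of the convex hull of $\mathcal C\neq\emptyset$. Put
$$D_n=\sup_{0\le u<t\le1}\operatorname{dist}\big\{\widehat A(t)-\widehat A(u),\,(t-u)\bar{\mathcal C}\big\},\qquad \epsilon_n=(2k/\alpha)^{1/2}n^{-1/4}.$$

**Theorem 1.** *(a) For all sample sizes, all $G$ and every test $\psi$,*
$$\sup_{\lambda\in\mathcal H(\mathcal C)}E_{\lambda,G}\psi=\sup_{\lambda\in\mathcal H(\bar{\mathcal C})}E_{\lambda,G}\psi .$$
*If $\mathcal C=\phi(\mathcal K)$ for a convex set $\mathcal K\subset J^k$, the left supremum may be restricted to those $\lambda$ for which $g(\lambda)$ is a polynomial in $t$.*

*(b) The test $I\{\min_jY_j(1)\ge n^{1/2},\ D_n>2\epsilon_n\}$ has level $\alpha$ for $\mathcal H(\bar{\mathcal C})$. It is consistent against every $\lambda\notin\mathcal H(\bar{\mathcal C})$.*

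**Corollary 1.** *The invisible alternatives of $\mathcal H(\mathcal C)$ are exactly those in $\mathcal H(\bar{\mathcal C})$. The hypothesis is testable if and only if $\mathcal C=\bar{\mathcal C}$. Otherwise it has an invisible exponential alternative.*

Merely assuming that the hazards are smooth therefore does not help. A test that is asymptotically valid at each fixed null distribution may still be consistent against an invisible alternative, but then its size tends to one.

### 3.2 Two distinguished scales

Besides time-varying effects, we consider the model with constant effects and an unspecified baseline,
$$g\{\lambda_j(t)\}=\mu(t)+\beta_j .\tag{1}$$
Here the hypothesis is $\mathbf H\beta=0$, and both null and alternative are restricted to (1).

**Theorem 2.** *Let $\mathbf H$ not be of one-way type.*

*(a) The hypothesis $\mathcal H(\mathcal C_g)$ is testable if and only if $g$ is affine.*

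*(b) In model (1), the hypothesis $\mathbf H\beta=0$ is testable if and only if, up to an affine transformation, $g(x)=x$ or $g(x)=\log(x+x_0)$ for some $x_0\ge0$.*

*In both parts, every other link admits an invisible exponential alternative.*

Part (b) singles out the models of Lin and Ying and of Cox, the latter up to a known shift of the hazard. It excludes, for example, all links $(x^r-1)/r$ with $r\notin\{0,1\}$. Part (a) shows that the logarithm drops out once the effects vary freely in time.

### 3.3 What remains on other scales

Two-way interaction can be treated without reference to a link. Any reasonable notion of "no interaction" includes the tables in which only one factor acts.

**Theorem 3.** *(a) In a $b\times c$ layout, let $\mathcal C$ contain every positive table that depends on the row only or on the column only. Then every level-$\alpha$ test of $\mathcal H(\mathcal C)$ has level $\alpha$ for $\mathbf H_{BC}A=0$. Suppose also that the tables in $\mathcal C$ are determined by their first row and first column. Then $\mathcal H(\mathcal C)$ is testable if and only if it equals the hypothesis $\mathbf H_{BC}A=0$.*

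*(b) If $\mathbf T$ has a constant diagonal, then $\bar{\mathcal C}_{\log}$ consists of all positive vectors that agree on tied groups. In particular, for $\mathbf H_B$ and $\mathbf H_{BC}$ on the logarithmic scale, every alternative is invisible.*

Thus any interaction that can be detected without restrictions on the time course is also an additive interaction.

## 4 Smooth hazards

Quantitative smoothness restores testability, and we now determine at what price.

**Assumption 2.** For given $0<a_0<a_1$, $L>0$ and $s\in(0,1]$, the hazards satisfy $a_0\le\lambda_j\le a_1$ and $|\lambda_j(t)-\lambda_j(u)|\le L|t-u|^s$.

In analogy to the CASANOVA, we measure effects by $m$ polynomial weights, taken here as polynomials in time. Let $w_1,\dots,w_m$ be an orthonormal basis of the polynomials of degree less than $m$ in $L^2[0,1]$, and put
$$\Delta_m(\lambda)^2=\sum_{r=1}^m\Big\|\int_0^1w_r(t)\,\mathbf Tg\{\lambda(t)\}\,dt\Big\|^2 .$$
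Fix $\gamma\in(0,1-\alpha)$ and $p_0\in(0,1]$. Let $\rho_n^*$ be the infimum of all $\rho$ for which some test has the following two properties under Assumption 2:

- it has level $\alpha$ for $\mathcal H(\mathcal C_g)$, for all $G$;
- it has power at least $1-\gamma$ whenever $\Delta_m(\lambda)\ge\rho$ and $\min_jP(C_{j1}\ge1)\ge p_0$.

Constants implied by $\lesssim$ and $\asymp$ may depend on $\mathbf H,g,s,L,a_0,a_1,\kappa,p_0,\alpha,\gamma$, but not on $n$ or $m$.

**Theorem 4.** *Let $n$ be sufficiently large and $1\le m\le n^{\min\{1,\,2/(4s+1)\}}$.*

*(a) If $g$ is affine, then $\rho^*_n\asymp m^{1/4}n^{-1/2}$. The upper bound does not use the Hölder condition.*

*(b) If $\mathbf H$ is not of one-way type and $g$ is not affine on $[a_0,a_1]$, then*
$$\rho_n^*\asymp \frac{m^{1/4}}{n^{1/2}}+\Big(\frac{m^{1/4}}{n}\Big)^{4s/(4s+1)}.$$

All non-additive scales therefore have the same rate. The additional term dominates precisely when $m\le n^{2-8s}$. For a fixed number of weights, the rate $n^{-1/2}$ is attainable if and only if $s\ge1/4$.

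The optimal test corrects the Nelson–Aalen integrals up to third order. Put $h_*=(m^{1/2}/n^2)^{1/(4s+1)}$. Let $h_0$, $h_2$ and $h_3$ be the largest powers of $2$ not exceeding
$$n^{-1/(2s+1)},\qquad \min(h_*,1/n),\qquad (h_2/n)^{1/2},$$
respectively.

Split each group into seven parts $\ell=0,\dots,6$ of nearly equal size, and suppress the group index. Let $\widehat\lambda_{\ell,h}(t)$ be $h^{-1}$ times the Nelson–Aalen increment of part $\ell$ over the dyadic interval of length $h$ containing $t$. The pilot estimator $\tilde\lambda$ is $\widehat\lambda_{0,h_0}$, truncated to $[a_0,a_1]$. Put $d_{\ell,h}=\widehat\lambda_{\ell,h}-\tilde\lambda$ and $dR=d\widehat A^{(1)}-\tilde\lambda\,dt$, where $\widehat A^{(1)}$ is computed from part $1$. Define
$$\begin{aligned}d\widehat\Gamma={}&g(\tilde\lambda)\,dt+g'(\tilde\lambda)\,dR+\tfrac12g''(\tilde\lambda)\,d_{2,h_2}\,(2\,dR-d_{1,h_2}\,dt)\\&+\tfrac16g'''(\tilde\lambda)\,d_{2,h_3}d_{3,h_3}\,(3\,dR-2d_{1,h_3}\,dt).\end{aligned}\tag{2}$$
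Let $\widehat\Gamma'$ be the same expression with parts $4,5,6$ in place of $1,2,3$, and set
$$U_n=\sum_{r=1}^m\Big(\mathbf T\int w_r\,d\widehat\Gamma\Big)^{\!\top}\Big(\mathbf T\int w_r\,d\widehat\Gamma'\Big).$$
The test rejects if two conditions hold. First, every part of every group has at least $y=\kappa p_0e^{-a_1}n/16$ individuals at risk at time $1$. Second, $U_n$ exceeds a suitable multiple of the squared rate. For $g(x)=x$, (2) reduces to $d\widehat A^{(1)}$.

## 5 Illustration

Consider a $2\times2$ trial with hazards
$$(\lambda_{11},\lambda_{12},\lambda_{21},\lambda_{22})=\lambda_0(t)\,\{1,\,u(t),\,v(t),\,u(t)v(t)\},$$
so that there is no multiplicative interaction at any time. Suppose that the hazard ratios $u,v$ are known to stay in $[1/r,r]$, where $r>1$, and let $\mathcal C$ be the corresponding set of tables. How large can an invisible interaction be?

Every point of the convex hull of $\mathcal C$ is proportional to $(1,Eu,Ev,Euv)$ for random variables $u,v\in[1/r,r]$. Put $c_r=(r+1/r)^2/4$. From $(r-u)(u-1/r)\ge0$ we get
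$$Eu^2\le(r+1/r)Eu-1\le c_r(Eu)^2,$$
and likewise for $v$. The Cauchy–Schwarz inequality gives $Euv\le c_r\,Eu\,Ev$. Interchanging the columns preserves $\mathcal C$ and inverts the interaction ratio. Hence
$$1/c_r\le\frac{x_{11}x_{22}}{x_{12}x_{21}}\le c_r\qquad(x\in\bar{\mathcal C}).$$
The upper bound is attained at the midpoint of $(r,1,1,1/r)$ and $(1/r,1,1,r)$, both of which lie in $\mathcal C$.

Take $r=2$. By Theorem 1, exponential lifetimes with rates $(1.25,1,1,1.25)$ are invisible, although their interaction hazard ratio is $1.5625$. Every larger interaction ratio is detected consistently. On the additive scale, this same table is a detectable alternative.

## 6 Outlook

The results concern hypotheses on the hazards at each time. They do not exclude hypotheses formulated directly for survival probabilities or other cumulative quantities. The tests in Theorems 1 and 4 were built to establish testability and rates. The second requires knowledge of $s$, and we make no claim about the small sample power of either. Open problems include adaptation to $s$, and the rates when the baseline and the main effects have different smoothness. Theorem 2(b) suggests that the logarithm will again be exceptional in the latter problem.

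## Appendix A: Preliminaries

Let $\mathcal P_\lambda$ be the law of $k$ independent Poisson processes on $[0,1]$ with intensities $n_j\lambda_j$.

**Lemma 1.** *For each $G$, a Markov kernel that does not depend on $\lambda$ maps $\mathcal P_\lambda$ to the law of the data. Moreover, the total variation distance between $\mathcal P_\lambda$ and $\mathcal P_{\lambda'}$ is at most $\sum_jn_j\|\lambda_j-\lambda_j'\|_1$.*

*Proof.* Assign each point of process $j$ independently and uniformly to one of the $n_j$ individuals. This gives independent Poisson processes with intensity $\lambda_j$. Let $T_{ji}$ be the first point of individual $i$, with $T_{ji}>1$ if there is none, and apply independent censoring. For the second claim, couple the processes through their common part with intensities $n_j\min(\lambda_j,\lambda_j')$. ∎

Upper bounds on the total variation distance between mixtures may therefore be proved in the Poisson model.

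For $y\ge1$, define
$$M_j(t)=\int_0^t\frac{I\{Y_j\ge y\}}{Y_j}\,(dN_j-Y_j\lambda_j\,du).\tag{3}$$
This is a square integrable martingale with jumps at most $1/y$ and $d\langle M_j\rangle\le\lambda_j\,dt/y$ (Andersen, Borgan, Gill and Keiding, 1993, Section IV.1). On the event $\{Y_j(1)\ge y\}$ it equals $\widehat A_j-A_j$.

**Lemma 2.** *For all $\lambda$ and $G$, we have $P\{\sup_t\|M(t)\|>x\}\le2k/(yx^2)$.*

*Proof.* At different event times, $Y_j$ takes different values. The optional variation of $M_j$ is thus at most $\sum_{l\ge y}l^{-2}\le2/y$. Now apply Doob's inequality. ∎

**Lemma 3.** *If $\mathbf H$ is not of one-way type, there is $v\in\mathcal L$ whose componentwise square $v^2$ is not in $\mathcal L$. Consequently, a $C^2$ function $\Psi$ on an open interval $I$ that maps $\mathcal L\cap I^k$ into $\mathcal L$ is affine.*

*Proof.* Suppose that $\mathcal L$ is closed under squares. By polarization, it is closed under products. Choose $v\in\mathcal L$ with $v_j\ne v_l$ for all untied pairs $j,l$. This is possible because finitely many proper subspaces cannot cover $\mathcal L$. The indicator of each class of tied groups is a polynomial in $v$ and so lies in $\mathcal L$. Hence $\mathbf H$ is of one-way type, a contradiction.

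For the second claim, take $v\in\mathcal L$ with $v^2\notin\mathcal L$. Differentiating $\Psi(z\mathbf 1+\varepsilon v)\in\mathcal L$ twice at $\varepsilon=0$ gives $\Psi''(z)v^2\in\mathcal L$. Thus $\Psi''(z)=0$. ∎

## Appendix B: Proofs of Section 3

### B.1 Proof of Theorem 1

(a) Fix the sample sizes and $\lambda\in\mathcal H(\bar{\mathcal C})$. Averages of $\lambda$ over intervals lie in $\bar{\mathcal C}$, and the dyadic averages converge to $\lambda$ in $L^1$. By Lemma 1, we may therefore assume that $\lambda$ is a dyadic step function with values in the convex hull of $\mathcal C$. Each of its finitely many values is the mean of a finitely supported distribution on $\mathcal C$.

Refine the grid to bins of length $h$. Independently on each bin, draw a value from the corresponding distribution. The resulting random step function belongs to $\mathcal H(\mathcal C)$.

On a bin with constant hazard vector $x$, the Poisson law has

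- mass $1-h\sum_jn_jx_j+O(h^2)$ at the empty configuration;
- density $n_jx_j+O(h)$ at a single point in group $j$;
- mass $O(h^2)$ elsewhere.

The leading terms are affine in $x$. On each bin, the mixture therefore differs from $\mathcal P_\lambda$ by $O(h^2)$ in total variation. Summing over the $1/h$ independent bins gives $O(h)$. Letting $h\to0$ and using Lemma 1 proves the identity.

Now let $\mathcal C=\phi(\mathcal K)$, and let $\eta$ be a step function with values in $\mathcal K$. Its Bernstein polynomials take values in a fixed compact subset of $\mathcal K$ and converge to $\eta$ almost everywhere. Their images under $\phi$ thus converge to $\phi(\eta)$ in $L^1$, and Lemma 1 gives the second claim.

(b) Use (3) with $y=n^{1/2}$. Under $\mathcal H(\bar{\mathcal C})$ we have $A(t)-A(u)\in(t-u)\bar{\mathcal C}$. On the event $\{\min_jY_j(1)\ge y\}$, it follows that $D_n\le2\sup_t\|M(t)\|$. Lemma 2 gives the level.

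If $\lambda\notin\mathcal H(\bar{\mathcal C})$, Lebesgue's differentiation theorem provides an interval over which the average of $\lambda$ has positive distance from $\bar{\mathcal C}$. Also $P\{\min_jY_j(1)\ge y\}\to1$, and $\sup_t\|M(t)\|\to0$ in probability. The test is therefore consistent. ∎

### B.2 Proof of Theorem 2

(a) For affine $g$, the set $\mathcal C_g=\mathcal L\cap(0,\infty)^k$ is convex and relatively closed, so Corollary 1 applies.

Conversely, suppose that no exponential alternative is invisible. Then $\mathcal C_g$ is convex. For each $z_0\in J$, the function
$$\Psi(z)=g\{\tfrac12\phi(z)+\tfrac12\phi(z_0)\}$$
therefore maps $\mathcal L\cap J^k$ into $\mathcal L$. It is affine by Lemma 3. Since $\Psi''(z_0)=\phi''(z_0)/\{4\phi'(z_0)\}$, we conclude that $\phi$ is affine.

(b) For the listed links, integrating over time in model (1) shows that $g\{A(1)\}-\beta$ is a multiple of $\mathbf 1$. Thus $\mathbf H\beta=0$ if and only if $A(1)\in\mathcal C_g$. Reject when $\min_jY_j(1)\ge n^{1/2}$ and $\operatorname{dist}\{\widehat A(1),\mathcal C_g\}>\epsilon_n$. This test has level $\alpha$ by Lemma 2. It is consistent because $\mathcal C_g$ is relatively closed.

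Conversely, suppose that no exponential alternative is invisible. Let $\beta\in\mathcal L$, and suppose that $\beta$ and $\beta+\mu\mathbf 1$ lie in $J^k$, where $\mu\in\mathbb R$. Every hazard that switches between $\phi(\beta)$ and $\phi(\beta+\mu\mathbf 1)$ satisfies the null hypothesis in (1). Apply Theorem 1(a) to this two-point set. Since every constant hazard vector belongs to model (1), the segment between the two points must lie in $\mathcal C_g$.

By Lemma 3, for all $p\in[0,1]$ the function
$$z\mapsto g\{(1-p)\phi(z)+p\,\phi(z+\mu)\}$$
is affine on $J\cap(J-\mu)$. Pointwise limits of affine functions are affine. Differentiating in $p$ at $0$ thus shows that $\{\phi(z+\mu)-\phi(z)\}/\phi'(z)$ is affine in $z$.

Now differentiate two and three times in $\mu$ at $0$. It follows that both $f=\phi''/\phi'$ and $\phi'''/\phi'=f'+f^2$ are affine on compact subintervals of $J$, and hence on $J$. So $f$ and $f^2$ are both affine, which forces $f$ to be constant.

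If $f=0$, then $g$ is affine. Otherwise $\phi(z)=c_1e^{fz}-x_0$ with $c_1f>0$. Since $\phi$ maps $J$ onto $(0,\infty)$, we must have $f>0$ and $x_0\ge0$. This gives the shifted logarithm. ∎

### B.3 Proof of Theorem 3

(a) A positive additive table has the form $x_{il}=u_i+v_l$ with $\min_iu_i+\min_lv_l>0$. By moving a constant from $u$ to $v$, we may take both positive. The table is then the midpoint of the one-factor tables $(2u_i)$ and $(2v_l)$, so it lies in $\bar{\mathcal C}$. Theorem 1(a) gives the first claim.

The additive hypothesis is testable by Theorem 2. Conversely, suppose that $\mathcal C=\bar{\mathcal C}$ contains a non-additive table $x$. Then $x'=(1-p)\mathbf 1+px$ is a non-additive member of $\mathcal C$ for $p\in(0,1)$. For small $p$, the additive table $(x'_{i1}+x'_{1l}-x'_{11})$ is positive and hence also belongs to $\mathcal C$. It has the same first row and column as $x'$, a contradiction.

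(b) Let $\mathbf Q=\mathbf I-\mathbf T$ be the projection onto $\mathcal L$, and let $e_j$ be the $j$th unit vector. Since the diagonal is constant,
$$Q_{jj}-Q_{lj}=\tfrac12\|\mathbf Qe_j-\mathbf Qe_l\|^2 .$$
This vanishes exactly when $j$ and $l$ are tied. Thus $v=\mathbf Qe_j-Q_{jj}\mathbf 1\in\mathcal L$ is zero on the class of $j$ and negative elsewhere. As $r\to\infty$, the vectors $\exp(rv)\in\mathcal C_{\log}$ converge to the indicator of that class.

Since $\mathcal C_{\log}$ is invariant under positive scaling, $\bar{\mathcal C}_{\log}$ contains all strictly positive combinations of the class indicators. The reverse inclusion is immediate. Finally, $\mathbf H_B$ and $\mathbf H_{BC}$ are projections with constant diagonal, and they tie no groups. ∎

## Appendix C: Proof of Theorem 4

Let $\rho$ denote the asserted rate. Note that $h_*^{4s}=m^{1/2}/(n^2h_*)$. In case (b), therefore,
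$$\rho^2\asymp\max\{m^{1/2}/n,\ h_*^{4s}\},$$
and the second term dominates exactly when $h_*\le1/n$.

### C.1 The upper bound

Let $\mathcal E$ be the event that every part has at least $y$ individuals at risk at time $1$. Under the alternatives considered, $P(\mathcal E)\to1$ uniformly. The test rejects only on $\mathcal E$. We may thus replace the Nelson–Aalen estimator of part $\ell$ by $A+M^{(\ell)}$, with $M^{(\ell)}$ as in (3). All bounds below then hold for every $G$.

We first treat case (b) and fix one group. Let $\Pi_h$ denote averaging over the dyadic intervals $I$ of length $h$. Then $\widehat\lambda_{\ell,h}=\Pi_h\lambda+\xi_{\ell,I}$ on $I$, where $\xi_{\ell,I}$ is $h^{-1}$ times the increment of $M^{(\ell)}$ over $I$. These errors are centred, independent across $\ell$ and uncorrelated across $I$. They satisfy $E\xi_{\ell,I}^2\lesssim(nh)^{-1}$. Note also that $h_2\le h_3\le\min(1/n,h_0)$.

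*The pilot.* Put $\eta=\lambda-\tilde\lambda$, which is bounded. For a martingale $M$ starting at zero, the Burkholder–Rosenthal inequality states that
$$EM(1)^8\lesssim E\langle M\rangle(1)^4+E\sup_t|\Delta M(t)|^8 .$$
Apply it to the increments of $M^{(0)}$. Since truncation does not increase the error,
$$E\eta(t)^8\lesssim h_0^{8s}+(nh_0)^{-4}\lesssim h_0^{8s}.$$

*Bias.* Condition on the pilots. For $h\le h_0$, put $\eta_h=\Pi_h\eta$ and $r_h=\eta-\eta_h=\lambda-\Pi_h\lambda$. Then $|r_h|\le Lh^s$, $Ed_{\ell,h}=\eta_h$ and $E\,dR=\eta\,dt$. We have the identities
$$\eta_h(2\eta-\eta_h)=\eta^2-r_h^2,\qquad \eta_h^2(3\eta-2\eta_h)=\eta^3-3\eta_hr_h^2-r_h^3 .$$
By independence of the parts and Taylor's theorem, $\widehat\Gamma$ has conditional mean density $g(\lambda)+B$, where
$$|B|\lesssim\eta^4+h_2^{2s}+|\eta|h_3^{2s}+h_3^{3s}.$$
The bandwidths satisfy $h_0^2\le h_*$, $h_2\le h_*$ and $h_0h_3^2\le h_0h_*/n\lesssim h_*^2$. Therefore
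$$E\|B\|_2^2\lesssim h_0^{8s}+h_2^{4s}+h_0^{2s}h_3^{4s}\lesssim h_*^{4s}\lesssim\rho^2.\tag{4}$$

*Variance.* Still conditioning on the pilots, let $w$ be a polynomial. The linear term of $\int w\,d\widehat\Gamma$ has variance $\lesssim\|w\|_2^2/n$.

For $q=2,3$, put $h=h_q$, $f=wg^{(q)}(\tilde\lambda)/q!$ and $W=\prod_{\ell=2}^qd_{\ell,h}$. Since $W$ is constant on each $I$, the term of order $q$ equals
$$\int W\{qf-(q-1)\Pi_hf\}\,dM^{(1)}+\int Wf\,\{q\eta-(q-1)\eta_h\}\,dt .$$
Here $W$ is independent of part $1$, and $EW(t)^2\lesssim(nh)^{1-q}$. The first integral thus has variance $\lesssim n^{-1}(nh)^{1-q}\|w\|_2^2$.

In the second integral, expand $W=\prod_\ell(\eta_h+\xi_{\ell,I})$. Each random term has the form
$$\sum_Ic_I\prod_{\ell\in S}\xi_{\ell,I},\qquad \emptyset\ne S\subset\{2,\dots,q\},\qquad c_I^2\lesssim h\int_Iw^2 .$$
Its summands are uncorrelated, so its variance is $\lesssim h(nh)^{-|S|}\|w\|_2^2\le n^{-1}(nh)^{1-q}\|w\|_2^2$.

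Altogether, $\operatorname{Var}\int w\,d\widehat\Gamma\le V\|w\|_2^2$ with a deterministic $V$ satisfying
$$V\lesssim\frac1n+\frac1{n^2h_2}+\frac1{n^3h_3^2}\lesssim\frac1{n^2h_2},\qquad\text{and hence}\qquad m^{1/2}V\lesssim\rho^2.\tag{5}$$

*The test.* Given the pilots, $U_n$ is the inner product of two independent vectors in $\mathbb R^{km}$ with a common mean $\theta$. The groups are independent and the $w_r$ are orthonormal, so both covariance matrices are at most $V\mathbf I$. Thus $U_n$ has conditional mean $\|\theta\|^2$ and conditional variance at most $2V\|\theta\|^2+kmV^2$. By Bessel's inequality,
$$\big|\|\theta\|-\Delta_m(\lambda)\big|^2\le\sum_j\|B_j\|_2^2 .$$
By (4), (5) and Markov's inequality, there is a constant $K$ such that, with probability at least $1-\min(\alpha,\gamma)/2$,
$$\big|\|\theta\|-\Delta_m(\lambda)\big|\le K\rho\quad\text{and}\quad\big|U_n-\|\theta\|^2\big|\le K\rho(\|\theta\|+\rho).$$
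On this event, $U_n\le(2K^2+K)\rho^2$ under the null hypothesis. On the same event, $U_n$ exceeds this threshold whenever $\Delta_m(\lambda)$ is a sufficiently large multiple of $\rho$. This proves the upper bound in (b).

For affine $g$, we have $B=0$ and $V\lesssim1/n$ without the Hölder condition. The same argument gives the upper bound in (a).

### C.2 The lower bound

Divide $[0,1]$ into $m'=\max(1,\lfloor c_0m\rfloor)$ equal blocks, where $c_0\in(0,1)$ is a small absolute constant. Let $\sigma(t)\in\{-1,1\}$ be constant on each block.

**Lemma 4.** *Let $N$ be a positive multiple of $m'$. Let $f(t)=\sigma(t)\omega(t)\sin^2(\pi Nt)$, where $\omega_0\le\omega\le2\omega_0$. Then $\sum_r(\int w_rf)^2\ge(\omega_0/25)^2$.*

*Proof.* If $m'=1$, use the constant polynomial. Otherwise let $u$ equal $\sigma$ on the middle half of each block, and let it tend linearly to zero at the ends of the block. Then $uf\ge0$ and
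$$\int uf\ge\Big(\frac14-\frac1{2\pi}\Big)\omega_0\ge0.09\,\omega_0 .$$
By Jackson's theorem, a function with Lipschitz constant $\Lambda$ lies within $K_0\Lambda/m$ of a polynomial of degree less than $m$, where $K_0$ is absolute. Here $\Lambda=4m'\le4c_0m$. For small $c_0$, we obtain such a polynomial $w$ with $\|w-u\|_\infty\le0.02$. Hence $\int wf\ge0.05\,\omega_0$ and $\|w\|_2\le1.02$, which proves the claim. ∎

From now on, the block signs are independent and uniform, and $\varepsilon>0$ is a small constant. Implied constants do not depend on $\varepsilon$. For each term of the rate, we construct null and alternative mixtures whose $\chi^2$-divergence in the Poisson model tends to zero uniformly as $\varepsilon\to0$. For small $\varepsilon$, their total variation distance is then below $1-\alpha-\gamma$. By Lemma 1, no test can meet both error requirements.

*The first term.* Choose $x_1\in(a_0,a_1)$ and a unit vector $e\in\mathcal L^\perp$. Put $a=\varepsilon m^{1/4}n^{-1/2}$. We compare the null hazard $x_1\mathbf 1$ with
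$$\lambda^\sigma(t)=x_1\mathbf 1+a\,\sigma(t)\sin^2(\pi m't)\,e .$$
The restriction on $m$ gives $am^s\le\varepsilon$, so Assumption 2 holds for small $\varepsilon$. Moreover,
$$e^\top\mathbf Tg(\lambda^\sigma)=a\sigma\sin^2(\pi m't)\{g'(x_1)+O(a)\}.$$
Lemma 4 yields $\Delta_m(\lambda^\sigma)\gtrsim a$.

Under $\mathcal P_\lambda$, the product of the likelihood ratios of $\mathcal P_{\lambda'}$ and $\mathcal P_{\lambda''}$ has mean
$$\exp\Big\{\sum_jn_j\int(\lambda_j'-\lambda_j)(\lambda_j''-\lambda_j)/\lambda_j\,dt\Big\}.$$
Averaging over two independent sign patterns gives $1+\chi^2=(\cosh\vartheta)^{m'}$ with $\vartheta\lesssim na^2/m'$. Thus $\log(1+\chi^2)\lesssim n^2a^4/m'\lesssim\varepsilon^4$, and so $\rho_n^*\gtrsim m^{1/4}n^{-1/2}$.

*The second term.* We may assume $h_*\le1/n$. Choose $x_1\in(a_0,a_1)$ with $g''(x_1)\ne0$. Take $v$ from Lemma 3 and put $e=\mathbf Tv^2/\|\mathbf Tv^2\|$. Since $m'\le n\le1/h_*$, there is a multiple $N$ of $m'$ in $[1/h_*,2/h_*]$. Put
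$$h=1/N,\qquad a=\varepsilon h^s,\qquad z(t)=a\sin(2\pi Nt),$$
$$\lambda^\pm=\phi\{g(x_1)\mathbf 1\pm zv\},\qquad \bar\lambda=\tfrac12(\lambda^++\lambda^-),\qquad d=\tfrac12(\lambda^+-\lambda^-).$$
Let $\zeta(t)$ be given by independent uniform signs on the $N$ bins of length $h$, independent of $\sigma$. We compare the random hazards
$$\text{null: }\ \bar\lambda+\zeta d,\qquad\qquad\text{alternative: }\ \bar\lambda+\zeta(1+\sigma)^{1/2}d .$$
The function $d$ vanishes at the ends of each bin and integrates to zero over it. All these hazards are within $O(a)$ of $x_1\mathbf 1$ and have Lipschitz constant $O(a/h)$. They therefore satisfy Assumption 2 for small $\varepsilon$. The null hazards equal $\lambda^+$ or $\lambda^-$ at each time, so they belong to $\mathcal H(\mathcal C_g)$.

To bound the effect under the alternative, fix $t$ and let $\Phi(u)=e^\top\mathbf Tg(\bar\lambda+ud)$. Since $\Phi(\pm1)=0$, the Lagrange interpolation remainder gives, for $|u|\le\sqrt2$,
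$$\Phi(u)=\tfrac12(u^2-1)\Phi''(\tilde u)\qquad\text{for some }|\tilde u|\le\sqrt2 .$$
As $d=zv/g'(x_1)+O(|z|^3)$, we have
$$\Phi''(\tilde u)=z^2\Big\{\frac{g''(x_1)}{g'(x_1)^2}\|\mathbf Tv^2\|+O(a)\Big\}.$$
Under the alternative, $u^2-1=\sigma$. Lemma 4, applied with $2N$ and to $\Phi$ or $-\Phi$, shows that every alternative satisfies
$$\Delta_m\gtrsim a^2\asymp\varepsilon^2h_*^{2s}.$$

It remains to bound the divergence. On a single bin, use $\mathcal P_{\bar\lambda}$ as the reference law. The number $\nu$ of points is Poisson with mean at most $a_1nh\le a_1$. For a point at time $t_i$ in group $j_i$, put $x_i=d_{j_i}(t_i)/\bar\lambda_{j_i}(t_i)$. Then $|x_i|\lesssim a$, and $|x_i|\le1/2$ for small $\varepsilon$.

Because $d$ integrates to zero, the $\zeta$-mixture with amplitude $u$ has density
$$f_u=\tfrac12\Big\{\prod_i(1+ux_i)+\prod_i(1-ux_i)\Big\}=\sum_{q\text{ even}}u^qS_q ,$$
where $S_q$ is the $q$th elementary symmetric polynomial in the $x_i$. In particular, $f_1\ge2^{-\nu}$.

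Put $D_\sigma=f_{\sqrt{1+\sigma}}-f_1$ and $\bar D=(D_1+D_{-1})/2$. The term $S_2$ cancels in $\bar D$. Bounding the remaining terms with $\sum_q\binom\nu q=2^\nu$ gives
$$|D_\sigma|\lesssim a^22^\nu I\{\nu\ge2\},\qquad|\bar D|\lesssim a^42^\nu I\{\nu\ge4\}.$$
Moreover, $E[8^\nu I\{\nu\ge q\}]\lesssim(nh)^q$ for $q=2,4$. Set $\tau=nha^2$ and $c_{\sigma\sigma'}=E(D_\sigma D_{\sigma'}/f_1)$. It follows that
$$|c_{\sigma\sigma'}|\lesssim\tau^2,\qquad \frac14\sum_{\sigma,\sigma'}c_{\sigma\sigma'}=E(\bar D^2/f_1)\lesssim\tau^4 .$$

Each block contains $l=N/m'$ bins. Using independence and $ED_\sigma=0$, we obtain
$$1+\chi^2=\Big\{\frac14\sum_{\sigma,\sigma'}(1+c_{\sigma\sigma'})^l\Big\}^{m'}\le\Big\{\frac14\sum_{\sigma,\sigma'}e^{lc_{\sigma\sigma'}}\Big\}^{m'} .$$
Hoeffding's lemma now gives
$$\log(1+\chi^2)\lesssim m'(l\tau^4+l^2\tau^4)\lesssim\frac{\varepsilon^8n^4h^{8s+2}}{m'}\lesssim\varepsilon^8 ,$$
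where the last step uses $h^{4s+1}\le m^{1/2}/n^2$. Hence $\rho_n^*\gtrsim h_*^{2s}=(m^{1/4}/n)^{4s/(4s+1)}$, which completes the proof. ∎
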